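# A nearly optimal algorithm for the generalized total variation problem on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider denoising a signal on a tree of $n$ nodes, with values in $[-U,U]$, when the fidelity and regularization terms are arbitrary continuous convex functions given by unit-cost evaluation oracles. For a path, Lu and Hochbaum gave an $O(n^2\log^2\frac U\epsilon)$ algorithm. We give a randomized algorithm for every tree that always returns a point within $\epsilon$ of an optimal solution in each coordinate, in expected time $O(n\log\log n\cdot\log\frac{nU}{\epsilon})$. For $n$ and $U/\epsilon$ above a constant, we show that $\Omega(n\log\frac{nU}\epsilon)$ evaluations are necessary in the worst case, even with randomization. A deterministic variant takes $O(n\log\frac{nU}\epsilon)$ time on trees of bounded Strahler number and on complete binary trees. The bounds do not depend on the magnitudes of the function values.

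## 1 Introduction

Let $T=(V,E_T)$ be a tree with $n\ge4$ nodes. We study the problem

$$\text{(Tree-Denoise)}\qquad \min_{x\in[-U,U]^V}\ \Phi(x)=\sum_{v\in V}f_v(x_v)+\sum_{uv\in E_T}h_{uv}(x_u-x_v).\tag{1}$$

The fidelity functions $f_v$ and regularization functions $h_{uv}$ are continuous and convex. For $0<\epsilon\le U$, a point is *$\epsilon$-accurate* if it is within $\ell_\infty$ distance $\epsilon$ of an optimal solution. Function evaluations, arithmetic operations, comparisons, rounding, and drawing $O(\log n)$ random bits each take unit time.

When $T$ is a path, (1) is the 1D-Denoise problem of Lu and Hochbaum [9]. Their main theorem for general convex functions gives time $O(n^2\log^2\frac U\epsilon)$, and they ask for faster algorithms on more general graphs. To our knowledge, the best published bound for trees in this model is $O(n^2\log n\log\frac{nU}\epsilon)$, due to Ahuja, Hochbaum and Orlin [1].

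We solve (1) on every tree in expected time
$$O\Big(n\log\log n\cdot\log\frac{nU}\epsilon\Big).$$
This is within a factor $O(\log\log n)$ of the worst-case lower bound that we prove. We also give a deterministic bound $O(\kappa\log\frac{nU}\epsilon)$, where $\kappa$ depends only on the rooted tree. It is always $O(n\log n)$, and it is $O(n)$ for trees of bounded Strahler number and for complete binary trees. Both algorithms also solve the integer version exactly, with $\log(nU)$ in place of $\log\frac{nU}\epsilon$.

Section 1.1 discusses earlier work. Section 2 reduces the problem to a smooth one, and Sect. 3 gives its optimality conditions and an overview. Section 4 develops the tools for one path of the tree, and Sect. 5 gives the algorithm. Section 6 proves the lower bound, and Sect. 7 concludes.

### 1.1 Literature review

Faster algorithms are known for special functions. Kolmogorov, Pock and Rolinek [8] treat absolute-value regularization on trees, in $O(n\log n)$ time for quadratic fidelity. On a path, fidelity terms that only impose bounds give the nested resource allocation problem, which Vidal, Gribel and Jaillet [13] solve in $O(n\log n\log\frac{nU}\epsilon)$ time.

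Interior point methods approximate the optimal *value*. Dong, Lee and Ye [3, Theorem 1.3] do so in nearly linear expected time for convex programs of bounded treewidth, with polylogarithmic factors in $n$. Related results for convex flows [2] and sums of two-variable functions [7] assume access to barrier functions. An approximation of the value does not locate an optimal solution when the objective is nearly flat.

We use several known ideas. Proximity scaling is due to Hochbaum and Shanthikumar [6], and inequality (2) below is standard in discrete convex analysis [10]. Greedy allocation by selection goes back to Frederickson and Johnson [4] and Hochbaum [5]. Propagating the Karush–Kuhn–Tucker (KKT) conditions along a path is the approach of [9], and our tables approximate the dynamic programming messages of [8]. Our random lattices are a form of randomized rounding [12]. The lower bound uses nested intervals in the manner of Nemirovski and Yudin [11].

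## 2 Notation and preliminaries

Logarithms have base 2. We use the following selection theorem [4]. Given $m$ sorted lists with constant-time access, one can find the $k$th smallest entry, and the number of the $k$ smallest entries in each list, in $O(m\log(2+k/m))$ time.

Let $d=u-x$ and $\rho>0$. Suppose that $d_v\ge\rho$ and $d_v-d_w\ge\rho$ for all $v\in S$ and $w\notin S$. Convexity of each term gives
$$\Phi(x+\rho1_S)+\Phi(u-\rho1_S)\le\Phi(x)+\Phi(u),\tag{2}$$
and both new points lie between $x$ and $u$.

**Lemma 1** *(a) If $x$ is optimal on $\rho\mathbb Z^V$, then on $\mathbb R^V$, and on $(\rho/k)\mathbb Z^V$ for each integer $k\ge1$, there is an optimum within distance $n\rho$ of $x$. (b) An integer point $x$ is an integer optimum if no feasible point of $x+\{-1,0,1\}^V$ is better.*

*Proof* Take an optimum $u$ closest to $x$ in $\ell_1$. For (a), if $\max d\ge n\rho$, then the set consisting of $0$ and the positive $d_v$ has a gap of length at least $\rho$. Let $S$ be the nodes above the gap. For (b), if $\max d>0$, let $S$ be the maximizers of $d$ and $\rho=1$. In both cases (2) makes $u-\rho1_S$ a closer optimum. The argument for $\min d$ is symmetric. ∎

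A *core instance* is an integer instance in which each variable lies in its own subinterval of $[-n^2,n^2]$. Solve (1) successively on the lattices $(U/n^j)\mathbb Z^V$, $j=0,1,\dots$. By Lemma 1(a), an $\epsilon$-accurate solution is obtained from $O(\log\frac{nU}\epsilon/\log n)$ core instances.

We *extend* an integer instance as follows. Interpolate all functions linearly, and let $\Lambda$ bound the absolute values of their slopes. Continue each $h_{uv}$ with its extreme slopes and each $f_v$ with slopes $\pm(n\Lambda+1)$. All minimizers still satisfy the original bounds. After extension, the integer version of (1) reduces in the same way to $O(\log(nU)/\log n)$ core instances, using the lattices $n^j\mathbb Z^V$.

Root $T$ anywhere. The *Strahler number* of a leaf is 1. That of any other node is the maximum over its children, plus one if the maximum is attained at least twice. Join each non-leaf to one child of largest Strahler number. This partitions $V$ into paths. The *rank* of a path is the Strahler number of its highest node, and the path is *attached* at the parent of that node.

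Paths attached to a path $P$ have smaller rank than $P$. Paths of rank $r$ head disjoint subtrees of at least $2^{r-1}$ nodes each. Hence the largest rank $\sigma$, which is the Strahler number of $T$, is at most $1+\log n$. Let $n_r$ be the number of nodes on paths of rank $r$, and put
$$\kappa=\Big(\sum_r\sqrt{n_r}\Big)^2,\qquad\text{so that}\quad n\le\kappa\le\sigma n.$$
In a complete binary tree $n_r\le rn/2^{r-1}$, so $\kappa=O(n)$.

### 2.1 A smooth formulation

Extend a core instance. Give the root a parent fixed at 0. Prolong each path downward by dummy nodes, the last fixed at 0, until its number of edges, including the attaching edge, is a power of two. Dummy nodes cost $|x_v|$ and dummy edges cost 0. There are now at most $2n$ edges and $2n$ free nodes.

Write each edge cost as a function of parent value minus child value. Add $\xi t^2/2$ to every cost function, for a small $\xi>0$, and let $x^\xi$ be the minimizer. For small $\xi$, it is within $1/8$ of a minimizer $x^0$ of the unperturbed instance.

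Let $\omega=1/(8n)$. Obtain $F_v$ by linearly interpolating the right derivative of the perturbed cost of $v$ at the multiples of $\omega$. Obtain $G_v$ in the same way from the edge above $v$. These are continuous strictly increasing bijections of $\mathbb R$. Let $x^*$ minimize the problem whose costs have these derivatives.

**Lemma 2** *We have $\|x^*\|_\infty\le n^2+2$. From any $\hat x$ within $1/2$ of $x^*$, the core instance is solved in $O(n)$ time.*

*Proof* Every subgradient at $t$ of a perturbed node cost lies in $[F_v(t-\omega),F_v(t+\omega)]$, and likewise for edges. If $\max(x^*-x^\xi)>2n\omega$, choose $S$ above a gap longer than $\omega$, as in Lemma 1. Sum the stationarity conditions over $S$. Every term that does not cancel is strictly larger for $x^*$ than for $x^\xi$, although both sums vanish. By symmetry, $\|x^*-x^\xi\|_\infty\le1/4$. This gives the first claim and $\|\hat x-x^0\|_\infty<1$.

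The unperturbed objective at $x$ is the average of its values at $\lfloor x+\theta\mathbf 1\rfloor$ over $\theta\in[0,1)$. Thus $\lfloor x^0\rfloor$ is optimal. Dynamic programming over $\lfloor\hat x\rfloor+\{-1,0,1\}^V$ therefore finds an optimum. ∎

The algorithm treats $\xi$ symbolically. All computed positions are independent of $\xi$, and all computed slopes have the form $a+b\xi$ and are compared lexicographically. A run of bounded length has finitely many possible random choices, so a single small real $\xi$ agrees with all these comparisons. We fix that value in the analysis.

## 3 The KKT optimality conditions and overview of our approach

The optimum $x^*$ satisfies
$$y^*_v=G_v(x^*_{\mathrm{parent}(v)}-x^*_v),\qquad y^*_v=F_v(x^*_v)+\sum_{c\text{ child of }v}y^*_c,\tag{3}$$
where the second equation holds at free nodes.

Fix a path $P$. Number its nodes $0,\dots,\ell$ from the bottom, with $\ell$ the node at which it is attached. Edge $i$ joins $i-1$ and $i$; its function and multiplier are written $G_i$ and $y_i$. Put $\Delta x_i=x_i-x_{i-1}$. A *segment* $I=[a,b]$ has length $|I|=b-a$. It is *dyadic* if it arises from $[0,\ell]$ by repeated halving.

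A *table* for $P$ with error $e$ is a continuous nondecreasing function $\Psi$ with
$$\Psi(x^*_\ell-e)\le y^*_\ell\le\Psi(x^*_\ell+e).$$
A *model* is a family of continuous strictly increasing bijections $H_i$ of $\mathbb R$, one for each interior node. A vector $u$ on $I$ *fits* $H$ with errors $e_i$ if the numbers $v_i=G_i(\Delta u_i)$ satisfy
$$H_i(u_i-e_i)\le v_{i+1}-v_i\le H_i(u_i+e_i)\qquad(a<i<b).$$
If $H_i$ is $F_i$ plus tables of error at most $e_i$ for the paths attached at $i$, then $x^*$ fits $H$ with errors $e_i$, by (3).

A *pair* $(x,y)$ on $I$, with *mesh* $\delta$, *offsets* $\theta_i$ and *lags* $D_i$, satisfies
$$\Delta x_i\in\theta_i+\delta\mathbb Z,\qquad G_i(\Delta x_i-\delta/2)\le y_i\le G_i(\Delta x_i+\delta/2)\qquad(a<i\le b),\tag{4}$$
$$H_i(x_i-D_i)\le\varphi_i:=y_{i+1}-y_i\le H_i(x_i+D_i)\qquad(a<i<b).\tag{5}$$
For a vector $u$, let $\Delta u_i+\zeta_i$ be the point of $\theta_i+\delta\mathbb Z$ nearest to $\Delta u_i$, with ties broken downward. The *drift* of $u$ is $Z(u)=\max_{j\le k}|\zeta_j+\dots+\zeta_k|$. It is at most $|I|\delta/2$.

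**Lemma 3 (Comparison Lemma)** *Let $(x,y)$ be a pair and let $u$ fit the same model. Put $d=x-u$ and $Z=Z(u)$, and let $E\ge0$ bound all $D_i+e_i$. Then:*

*(a) $d_i\le\max\{d_a,d_b,E\}+Z$ for all $i$.*

*(b) If $d_b>\max\{d_a,E\}+Z$, then $y_b\ge v_b$.*

*(c) If $d_i\ge E$ for all $i$, then $\sum_i|\Delta d_i|\le d_a+d_b+|I|\delta$.*

*The statements also hold with $d$ and $y-v$ negated. They hold with $E=Z=\delta=0$ for two vectors that fit a model with zero errors.*

*Proof* By (4), $y_i<v_i$ implies $\Delta d_i\le\zeta_i$, and $y_i>v_i$ implies $\Delta d_i\ge\zeta_i$. By (5), $d_i>E$ implies $y_{i+1}-v_{i+1}>y_i-v_i$.

Suppose $d_p>\max\{d_a,E\}+Z$ and $y_p<v_p$. Induction downward gives $y_i<v_i$ and $d_{i-1}\ge d_p-Z$ for all $a<i\le p$, which is impossible at $i=a+1$. This proves (b). Similarly, $d_p>\max\{d_b,E\}+Z$ implies $y_{p+1}\le v_{p+1}$. If (a) failed at $p$, these two conclusions would contradict $d_p>E$.

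In (c), $y-v$ is nondecreasing. So there is a node $q$ with $\Delta d_i\le\delta/2$ for $i\le q$ and $\Delta d_i\ge-\delta/2$ for $i>q$. The sum is therefore at most $(d_a-d_q)+(d_b-d_q)+|I|\delta$. ∎

The algorithm repeatedly shrinks the uncertainty $W$ about $x^*$ by a constant factor, and it must control two kinds of error.

Along a path, rounding errors add up, and a fine mesh everywhere would cost $\log n$ evaluations per edge at every scale. Section 4 shows that a segment either determines one of its nodes accurately, or yields a good estimate of $\Delta x^*$ that can be reused at later scales.

Across the $\sigma$ ranks, the errors of the tables compound. Section 5 treats two kinds of nodes separately. At nodes that barely respond to the top of their path, the attached subtrees advance one scale ahead. At the other nodes we use small lags, and random offsets keep the drift small.

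## 4 KKT approach for one path

Fix a power of two $W$, called the *scale*, and put
$$e=2^{-16}W,\qquad D=e/16.$$
On an initial segment of $P$, suppose we have a model $H$, evaluated in $O(1)$ time, that $x^*$ fits with errors $e$. Suppose we also have estimates $\hat x_i\in D\mathbb Z$ with $|\hat x_i-x_i^*|\le W$.

For the analysis, translate the argument of each $H_i$ by at most $e$ so that $x^*$ fits with zero errors. A vector is *exact* if it fits this translated model with zero errors. By strict convexity and coercivity, any end values determine a unique exact vector.

A model $H'$ is *admissible* if it is evaluated in $O(1)$ time and $H_i(t-e)\le H'_i(t)\le H_i(t+e)$ for all $i,t$. Exact vectors fit every admissible model with errors $2e$. Lemmas 4–6 apply to every admissible model, which we write as $H$.

Except in Lemma 4, pairs in this section have zero offsets, lags $D$, and mesh $\delta=D/R$, where $R\ge|I|$ is a power of two. Thus $E+Z\le3e$ in every comparison with an exact vector. A pair is *pinned* if its end values are those of $\hat x$. Write $C(m)=m\log(2+R/m)$.

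Given any pair and *targets* $\psi_i\ge\varphi_i$, choose $Y$ with $Y_{i+1}-Y_i=\psi_i$. The *keys* of edge $i$ are
$$G_i\big(\Delta x_i+(t-\tfrac12)\delta\big)-Y_i,\qquad t=1,2,\dots$$
List all keys as $\alpha_1\le\alpha_2\le\cdots$, and put $\alpha_0=y_b-Y_b$. Since $y-Y$ is nonincreasing, $\alpha_0\le\alpha_1$.

**Lemma 4 (Propagation Lemma)** *Let $k\ge0$ and $\lambda\in[\alpha_k,\alpha_{k+1}]$, and let edge $i$ own $k_i$ of the first $k$ keys. Put*
$$x'_a=x_a,\qquad\Delta x_i'=\Delta x_i+k_i\delta,\qquad y'_i=\max\{y_i,Y_i+\lambda\}.$$
*Then (4) holds, $x_b'=x_b+k\delta$, and $y'_b=Y_b+\lambda$. Moreover $\varphi_i\le\varphi'_i\le\psi_i$, with $\varphi_i'=\psi_i$ whenever $x_i'>x_i$.*

*Proof* Unselected keys are at least $\lambda$, which gives the upper bound in (4). If $k_i=0$, the lower bound is inherited. If $k_i\ge1$, then $Y_i+\lambda\ge G_i(\Delta x'_i-\delta/2)\ge y_i$.

The increments of a maximum of two sequences lie between their increments, so $\varphi_i\le\varphi_i'\le\psi_i$. If $x'_i>x_i$, then $k_j\ge1$ for some $j\le i$. Since $y-Y$ is nonincreasing, $y'=Y+\lambda$ from edge $j$ onward. ∎

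With $\psi_i=H_i(x_i+D)$ and $k\le R$, condition (5) is preserved. Negating all variables or reversing the segment gives the symmetric operations. By the selection theorem, we can therefore move either end of a pair by any multiple of $\delta$ of size $O(W)$ in $O(C(|I|))$ time.

**Lemma 5 (Gluing Lemma)** *Let pairs on $[a,p]$ and $[p,b]$ agree at $p$, with $b-a\le R$ and with $x_a,x_p,x_b$ within $W$ of $x^*$. In $O(C(b-a))$ time we obtain a pair on $[a,b]$ with ends $x_a,x_b$.*

*Proof* Only (5) at $p$ can fail. By symmetry, assume $\varphi_p>H_p(x_p+D)$. Use targets $\psi_i=H_i(x_i+D)$ and a single vector $Y$ on $[a,b]$.

Let $\alpha_k$ be as above for $[a,p]$. On $[p,b]$, list the keys $G_i(\Delta x_i-(t-\frac12)\delta)-Y_i$ as $\beta_1\ge\beta_2\ge\cdots$, and put $\beta_0=y_{p+1}-Y_{p+1}>\alpha_0$. Lemma 4 and its reversal raise $x_p$ by $k\delta$ on both sides. For any $\lambda\in[\alpha_k,\alpha_{k+1}]$ and $\mu\in[\beta_{k+1},\beta_k]$, they give $\varphi'_p=\psi_p+\mu-\lambda$.

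Let $k\le R$ be largest with $\alpha_k\le\beta_k$. This is the number of $\alpha$'s among the $R$ smallest of $\alpha_1,\dots,\alpha_R,\beta_1,\dots,\beta_R$, with ties favoring $\alpha$. So $O(1)$ selections find it.

If $k<R$, take $\lambda=\mu=\max\{\alpha_k,\beta_{k+1}\}$, and (5) holds at $p$. If $k=R$, take $\lambda=\alpha_R$ and $\mu=\beta_R$. Then $\varphi_p'\ge H_p(x_p')$, and we repeat if the upper bound in (5) still fails.

The process ends because $\varphi_p$ does not increase and $H_p$ is unbounded. By Lemma 3(a), the final $x_p$ is within $2W$ of $x_p^*$. Hence there are $O(W/D)=O(1)$ rounds. ∎

A segment $I$ is *loose* if it has exact vectors $u^\pm$ with
$$x^*-2W\le u^-\le x^*\le u^+\le x^*+2W,\qquad u^+-u^-\ge5e.$$
Subsegments of a loose segment are loose. By Lemma 3(c), $\sum_i|\Delta u_i^\pm-\Delta x^*_i|\le4W$. A *guide* is a vector $c$ on the edges, and its error on $I$ is $\mathrm{err}_I(c)=\sum_{a<i\le b}|c_i-\Delta x^*_i|$.

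**Lemma 6** *There is a procedure BUILD$(I,c)$, for dyadic $I$, that in $O(C(|I|))$ time either returns a pinned pair or gives up. It does not give up if $I$ is loose and $\mathrm{err}_I(c)\le18W$.*

*Proof* Round $c$ to multiples of $\delta$. A pinned pair on one edge is immediate. On a longer segment $J=[a,b]$, try each of the $O(1)$ multiples $s_a$ of $D$ within $3W$ of $\hat x_a$, as follows.

Put $\Delta s_i=c_i$ and $Y_{i+1}-Y_i=H_i(s_i)$. Let $\lambda$ be the $R$th smallest of the numbers $G_i(c_i+(t-\frac12)\delta)-Y_i$, $t\ge1$, and let edge $i$ own $k_i$ of the $R$ smallest. Let $k_i'$ count the $t\ge1$ with $G_i(c_i-(t-\frac12)\delta)-Y_i>\lambda$. The trial succeeds if $\sum k'_i\le R$ and $|s_b-\hat x_b|\le3W$. Doubling searches, stopped once the total exceeds $R$, decide this in $O(C(|J|))$ time.

On success, put $x_a=s_a$, $\Delta x_i=c_i+(k_i-k_i')\delta$ and $y=Y+\lambda$. At most one of $k_i,k_i'$ is nonzero, so (4) holds. Also $|x_i-s_i|\le D$, so (5) holds. Move the ends to $\hat x$.

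If all trials fail, recurse on both halves of $J$ and glue the results. Give up once more than $54W/D$ segments of the same length have failed. The total time is $O(\sum_jC(|I|/2^j))=O(C(|I|))$.

Now let $I$ be loose with $\mathrm{err}_I(c)\le18W$. For the rounded guide, let $\tau(J)$ be the sum over the edges of $J$ of
$$|\Delta u^+_i-\Delta x^*_i|+|\Delta u^-_i-\Delta x^*_i|+|c_i-\Delta x_i^*|.$$
Since $\tau(I)\le27W$, it suffices to show that a trial succeeds when $\tau(J)<D/2$.

Choose $s_a\in[u^-_a+2e+D,\ u^+_a-2e-D]$. Then $u^-+2e\le s\le u^+-2e$ on $J$, and in particular $|s-\hat x|\le3W$. With $v_i^\pm=G_i(\Delta u_i^\pm)$, it follows that $v^--Y$ is nonincreasing and $v^+-Y$ is nondecreasing. The intervals with endpoints $v_i^--Y_i$ and $v_i^+-Y_i$ therefore intersect pairwise, and so share a point $\lambda_0$.

Each $z_i=G_i^{-1}(Y_i+\lambda_0)$ lies between $\Delta u_i^-$ and $\Delta u_i^+$, so $\sum|z_i-c_i|<D/2$. Edge $i$ has at most $|z_i-c_i|/\delta+\frac12$ values of $t\ge1$ with $(t-\frac12)\delta\le|z_i-c_i|$, and these bounds sum to less than $R$. Hence $\lambda>\lambda_0$, and then $\sum k_i'<R$. ∎

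To *test* $I$, take a pinned pair for $H$. Raise both ends by $W$ to obtain $x^+$, and separately lower both by $W$ to obtain $x^-$. If $x^+_p-x^-_p\le11e$ at some node $p$, which must be interior, call $I$ *closed*. Declare $p$ an *anchor*, and take $x^-_p$ rounded up to a multiple of $D$ as its estimate. Otherwise call $I$ *open*, with guide $\Delta x^+$.

**Lemma 7** *The estimate of an anchor has error at most $14e$. An open segment is loose, and its guide has error at most $9W$.*

*Proof* Let $u^\pm$ be exact with the ends of $x^\pm$. Lemma 3(a) gives $|x^\pm-u^\pm|\le3e$ and $x^*-2W\le u^-\le x^*\le u^+\le x^*+2W$. At an anchor, $x^-_p-3e\le x^*_p\le x_p^-+14e$.

On an open segment, $u^+-u^->5e$ and $x^+-u^->8e$. Lemma 3(c) gives $\sum|\Delta x_i^+-\Delta u_i^-|\le4W+D$. Add $\sum|\Delta u_i^--\Delta x^*_i|\le4W$. ∎

For every mesh $\delta$ we store a guide $c^\delta$ on $P$. It is initially zero and is kept from one scale to the next.

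> **Box 1: EXPLORE$(I)$**, for dyadic $I$, with $R=|I|$ and $\delta=D/|I|$.
>
> **Step 1.** If $|I|=1$, declare $I$ open with guide $\Delta\hat x$ and return. Otherwise explore the lower half.
>
> **Step 2.** If the lower half is open, run BUILD$(I,c^\delta)$. If this produces a pair, test $I$. If $I$ is open, return.
>
> **Step 3.** Explore the upper half. If either half is closed, or Step 2 found $I$ closed, declare $I$ closed and return.
>
> **Step 4.** Run BUILD on each half with that half's guide. Glue the results and test $I$. If $I$ is open, overwrite $c^\delta$ on $I$ with its new guide. Call this a *repair* of $I$.

To explore an initial segment, apply Box 1 to each of its maximal dyadic subsegments. Node 0 counts as an anchor with estimate 0.

**Lemma 8** *After exploration:*

*(a) On any explored segment $J$ with no interior anchor, and for any admissible model and power of two $R\ge|J|$, a pinned pair can be found in $O(R)$ time.*

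*(b) Estimates with error at most $15e$ for all nodes up to the highest anchor can be found in $O(\ell)$ time.*

*Moreover, $k$ explorations on $P$, at nonincreasing scales between $W_0$ and $W_1$, take $O(\ell(k+\log(\ell W_0/W_1)))$ time in total.*

*Proof* Every closed segment has an interior anchor, and both its halves are explored. Thus each maximal dyadic subsegment of $J$ lies in an open segment, whose guide makes BUILD succeed. Their lengths are powers of two that first increase and then decrease, with each length occurring at most twice. Gluing from the two ends inward costs $O(\sum_{2^j\le R}C(2^j))=O(R)$. This proves (a).

For (b), apply (a) between consecutive anchors, with $R<2|J|$. Move the ends to the anchors' estimates and use Lemma 3(a).

We next bound the repairs. For each $\delta$ with $1\le D/\delta\le\ell$, define
$$\Pi_\delta=\sum_{I\text{ dyadic},\ |I|=D/\delta}\min\Big\{|I|,\ \frac{|I|}{18W}\,\mathrm{err}_I(c^\delta)\Big\}\le\ell .$$
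The ratio $|I|/W$ depends only on $\delta$. When $W$ decreases the segments split, and $\Pi_\delta$ does not increase.

A repaired segment is loose, yet BUILD gave up on it in Step 2. Its stored error therefore falls from more than $18W$ to at most $9W$, and $\Pi_\delta$ falls by at least $|I|/2$. There are $O(\log(\ell W_0/W_1))$ meshes, so the repaired segments have total length $O(\ell\log(\ell W_0/W_1))$.

Outside recursion, a call costs $O(|I|)$ if its lower half is open, and $O(1)$ otherwise. In the first case, if $I$ ends closed, charge it to its lower half, which is a maximal open segment. Maximal open segments have total length at most $\ell$ per exploration.

The remaining calls that are not repairs return in Step 2. They form chains of lower halves with geometrically decreasing lengths. The top of each chain is a maximal open segment or half of a repaired segment. Summing gives the bound. ∎

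## 5 KKT approach for the tree

Fix an integer $L\le\sigma$. A path is *low* if its rank is at most $L$, and *high* otherwise. Let $a_r$ be the largest power of two not exceeding $\sqrt{n_r}/\sum_{j\le L}\sqrt{n_j}$ if $r\le L$, and not exceeding $1/\sigma$ if $r>L$. Put $b_r=\sum_{j\le r}a_j\le2$ and
$$\gamma=2^{-8},\qquad \eta_r=\frac34-\frac{b_r}8\ge\frac12,\qquad E_r=\begin{cases}(3+4b_r)D,&r\le L,\\(5+4b_r)D,&r>L.\end{cases}$$
Note that $E_r<e$. Each path is processed at consecutive scales $W_0,\gamma W_0,\gamma^2W_0,\dots$, where $W_0$ is the least power of two that is at least $2(n^2+2)$. For a path of rank $r$, write $A=a_rD$.

**Changing the lattice.** A low path uses mesh $A/\ell$ and zero offsets, so every drift is at most $A$.

A high path uses mesh $\delta=A/M$, where $M$ is the least power of two with $M^2\ge20\ell\log n$. Its offsets are fresh, independent and uniform on $\{0,\delta/\ell,\dots,(\ell-1)\delta/\ell\}$. For a vector $u$ fixed beforehand, the $\zeta_i$ are independent, lie in $[-\delta/2,\delta/2]$, and have means of size at most $\delta/(2\ell)$. Hoeffding's inequality gives
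$$\Pr[Z(u)>A]\le2\ell^2\exp\big(-M^2/(2\ell)\big)=O(n^{-12}).\tag{6}$$

To transfer a pair to the new lattice, keep $y$ and the bottom value fixed. Find each new $\Delta x_i$ satisfying (4) by binary search.

**Sweeps.** An upward *sweep* raises the top of a pair to the lattice point nearest a given value, by repeated use of Lemma 4. It uses targets $\psi_i=H_i(x_i+D_i)$ with $D_i\in\{A,2D\}$. The target at $i$ is recomputed before the top moves by more than $D_i$.

The sweep needs $\varphi_i\le H_i(x_i+D_i)$ initially, and it preserves this bound. No $\varphi_i$ decreases, and every node that moves ends with $\varphi_i\ge H_i(x_i)$. Downward sweeps are symmetric. The value $y_\ell$ is monotone during a sweep.

> **Box 2: TABLE$(P,W,t)$**, for $P$ of rank $r$ and $|t-x^*_\ell|\le\eta_rW$.
>
> **Step 0.** If $P$ has been processed at scale $W$, return the stored table.
>
> **Step 1.** If $W=W_0$, take all estimates to be 0. Otherwise sweep the stored pair up to $t$, with its stored model and lags, and use its values and the stored estimates below it. Call TABLE at scale $W$ for every attached path, passing the estimate of its attachment node. Add the tables to the $F_i$ to form $H$. Round the estimates to obtain $\hat x$.
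>
> **Step 2.** Explore $P$, and let $p$ be the highest anchor. Construct a pair on $[p,\ell]$ whose bottom value is the anchor's estimate. Move its top to $\hat x_\ell\pm W$, obtaining $x^\pm$. Let $q$ be the highest node with $x^+_q-x^-_q\le40e$.
>
> **Step 3.** Estimate the nodes up to $p$ by Lemma 8(b), and those in $(p,q]$ by $x^-$. With these estimates, call TABLE at scale $\gamma W$ for all paths attached at nodes $i\le q$, and add the tables to $F_i$ to form $\tilde H_i$. Put $H_i'=H_i$ for $i>q$, and
> $$H'_i(s)=\operatorname{median}\{H_i(s-e),\ \tilde H_i(s),\ H_i(s+e)\}\qquad(i\le q).$$
>
> **Step 4.** Explore $[0,p]$ at scale $\gamma W$, using $H'$ and the rounded estimates of Step 3. Let $p'$ be the highest anchor, and store the estimates from Lemma 8(b). Construct pairs for $H'$ with mesh $\gamma D/\ell$ on $[p',p]$ and $[p,\ell]$, using the respective explorations. Move their ends to agree at $p$ and to equal the anchor's estimate at $p'$. Glue them with lag $D$.
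>
> **Step 5.** Transfer the pair to the new lattice. With all lags $2D$, sweep up to $\hat x_\ell+2W$ and then down to $\hat x_\ell-2W$.
>
> **Step 6.** Set $D_i=A$ at nodes $i>q$ if $P$ is low or a high path is attached at $i$. Keep $D_i=2D$ elsewhere. Sweep up and down over the same range again. On the way down, for each multiple $g$ of $A$ in the range, record $\Psi(g)=y_\ell$ when the top is at the lattice point nearest $g$. Interpolate $\Psi$ linearly and extend it by constants. Store the pair and return $\Psi$.

Call a run *successful* if four vectors have drift at most $A$ at each change of lattice. These are $x^*$, a vector with differences $G_i^{-1}(y_i)$ for the pair of Step 4, and the two exact vectors $u^\pm$ on $[p,\ell]$ with ends $x^*_p$ and $\hat x_\ell\pm W$. All four are determined before the offsets are drawn.

**Lemma 9** *As long as the run is successful, every call meets its precondition, Step 1 gives $|\hat x-x^*|\le W$, and the returned table has error at most $E_r$.*

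*Proof* We use induction over the execution.

*Step 1.* The case $W=W_0$ follows from Lemma 2. Otherwise the stored pair belongs to scale $W/\gamma$. As shown below for that scale, its bottom error and its parameter $E$ relative to $x^*$ are at most $e/\gamma<W/2$. Its mesh and the drift of $x^*$ are at most $A/\gamma=2^{-12}a_rW$. By Lemma 3(a), its values after the sweep have error at most
$$\eta_rW+2A/\gamma\le\eta_{r-1}W\le3W/4 .$$
The stored estimates below it have error at most $15e$. So the calls are valid, $|\hat x-x^*|\le W$, and $x^*$ fits $H$ with errors $E_{r-1}<e$.

*Steps 2 and 3.* Lemmas 3(a) and 7 give $|x^\pm-u^\pm|\le15e$ and $u^-\le x^*\le u^+$. The difference $u^+-u^-$ vanishes at $p$, so Lemma 3(a) on the segments $[p,j]$ shows that it is nondecreasing. Consequently
$$u^+_i-u^-_i\le70e\quad(p\le i\le q),\qquad u_i^+-u_i^->10e\quad(i>q).\tag{7}$$
The estimates of Step 3 thus have error at most $85e<\gamma W/2$, and those calls are valid. The model $H'$ is admissible. At nodes $i\le q$, the vector $x^*$ fits it with errors $\gamma e$, because two of the three functions in the median satisfy each required inequality.

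*Step 4 and the transfer.* The assumptions of Sect. 4 now hold on $[0,p]$ at scale $\gamma W$. Lemmas 8(a) and 5 give a pair on $[p',\ell]$ with lags $D$ and bottom error at most $14\gamma e<D$. The transfer moves each value by at most $\gamma D/2+A$ if $P$ is high, and by at most $\gamma D/2+A/2$ if $P$ is low. Both are at most $D$, since $a_r\le1/2$ for high paths. The result is a pair with lags $2D$.

*The sweeps.* Suppose the top is at the upper end of the range. Comparison with $x^*$ on $[p',\ell]$ gives $x\ge x^*-2e$. Comparison with $u^+$ on $[p,\ell]$ then gives $x\ge u^+-3e$. At the lower end of the range we similarly have $x\le u^-+3e$.

By (7), every node above $q$ therefore moves in every sweep across the whole range. After Step 5, such a node satisfies $\varphi_i\le H_i'(x_i)$, so the upward sweep of Step 6 may use the smaller lags. After that sweep it satisfies
$$H'_i(x_i)\le\varphi_i\le H'_i(x_i+D_i).$$
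Hence (5) holds with the lags of Step 6 throughout the recorded sweep.

*The table.* Relative to $x^*$, the lag plus the fitting error is at most:

- $2D+\gamma e$ at nodes $i\le q$;
- $A+E_{r-1}$ at nodes with lag $A$;
- $2D+E_L$ at the remaining nodes, which exist only if $r>L$.

Each bound, as well as the bottom error, is at most $E:=E_r-3A$.

Let $g$ be the largest multiple of $A$ not exceeding $x_\ell^*+E_r$. When $\Psi(g)$ is recorded, the top exceeds $x^*_\ell+E+A$. Lemma 3(b) gives $\Psi(x_\ell^*+E_r)\ge\Psi(g)\ge y^*_\ell$. The other inequality is symmetric. ∎

We call TABLE on the root path with $t=0$, at successive scales, ending with the first $W\le1/2$. Every path has then been processed at that scale, so Lemmas 9 and 2 solve the core instance. A path runs at most one scale ahead of the path to which it is attached. Since $\sigma=O(\log n)$, there are $O(\log n)$ scales in all.

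It remains to count the work. By Lemma 8, all explorations together cost $O(n\log n)$. The other constructions in Steps 2–4 cost $O(\ell)$ per path and scale.

A table has $O(1/a_r)$ breakpoints, all within $3W$ of $x^*_\ell$. The tables at a node lie on nested grids, so they can be added from coarsest to finest in time linear in their total size. Each $H_i$ and $H_i'$ is then evaluated in $O(1)$ time.

On a low path, a sweep advances by $A$ using one selection of rank $\ell$. The sweeps and the transfer cost $O(\ell/a_r)$. The total over low paths is $O((\sum_{r\le L}\sqrt{n_r})^2)$ per scale.

On a high path, a sweep advances one key at a time. It needs only $\Delta x$ and $Y$, since $y_\ell=Y_\ell+\lambda$; the other $y_i$ serve only the proof. Keep the first key of each edge in a balanced tree supporting minimum queries, point updates and additions to a suffix in $O(\log n)$ time. Keep the prefix sums of $\Delta x$ similarly.

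Recompute all targets and rebuild, in $O(\ell)$ time, whenever the top has moved by $D$. Update the targets with lag $A$ whenever it has moved by $A$. If $j$ high paths are attached to $P$, the sweeps and the transfer cost
$$O\big(\ell+\sigma(M+j)\log n\big)=O\big(\ell+(1+j)\log^5n\big).$$
There are $O(n/2^L)$ high paths. A successful run on a core instance therefore takes time
$$O\bigg(\Big(n+\Big(\sum_{r\le L}\sqrt{n_r}\Big)^2+\frac{n\log^5n}{2^L}\Big)\log n\bigg),\tag{8}$$
where the last term is absent if $L=\sigma$.

**Theorem 10** *For any tree with $n\ge4$ nodes and any continuous convex fidelity and regularization functions, an $\epsilon$-accurate solution of Tree-Denoise can be found*

*(a) by a randomized algorithm that is always correct, in expected time $O(n\log\log n\cdot\log\frac{nU}\epsilon)$;*

*(b) deterministically, in time $O(\kappa\log\frac{nU}\epsilon)$.*

*For integer $U\ge1$, an exact integer optimum can be found within the same bounds with $\epsilon=1$.*

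*Proof* For (b), take $L=\sigma$. No randomness is used, every run is successful, and (8) is $O(\kappa\log n)$.

For (a), we may assume that $n$ is large. Take $L=\min\{\sigma,\lceil5\log\log n\rceil\}$. Since $(\sum_{r\le L}\sqrt{n_r})^2\le Ln$, the bound (8) is $O(n\log n\log\log n)$. There are $O(n\log n)$ changes of lattice, so by (6) the run is successful with probability at least $1/2$.

Stop any run that exceeds the time bound or reaches an undefined step. Check its answer, if there is one, in $O(n)$ time by Lemma 1(b) and dynamic programming. Repeat until the check passes.

In both cases, multiply by the number of core instances from Sect. 2. ∎

## 6 A lower bound

**Theorem 11** *There is a constant $c>0$ with the following property. Let $n\ge1000$ and $U/\epsilon\ge1000$. Any randomized algorithm that makes at most $cn\log\frac{nU}\epsilon$ evaluations fails with probability greater than $1/2$ to return an $\epsilon$-accurate solution on some path instance. This holds for differentiable functions and strictly convex regularizers, even if evaluations also return derivatives.*

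*Proof* Let $\phi_+$ equal $t^2$ outside $[-1,1]$. Inside, let its derivative interpolate linearly the points
$$(-1,-2),\quad(-\tfrac{11}{14},-\tfrac12),\quad(0,-\tfrac14),\quad(\tfrac12,\tfrac14),\quad(1,2).$$
This derivative increases strictly and integrates to zero, so $\phi_+$ is differentiable and strictly convex. On $(0,\frac12)$ it is a quadratic centered at $\frac14$. Put $\phi_-(t)=\phi_+(-t)$.

Repeat the construction, rescaled, inside the quadratic interval. For each sign string $s$ of length $k$, this gives a function $\phi_s$ with minimizer $\sum_j s_j4^{-j}$. Let $B_s$ be the open interval of radius $4^{-k}$ around the minimizer. All extensions of $s$ give the same function outside $B_s$, and $B_{s+}$ and $B_{s-}$ are disjoint.

Let $m=\lfloor(n-1)/2\rfloor$. Choose $K\ge0$ so that $\rho=U4^{-K-1}$ satisfies $20\epsilon\le\rho\sqrt m<80\epsilon$. Then $K+1=\Omega(\log\frac{nU}\epsilon)$. For each $j\le m$, draw a string $s^j$ of length $K$ and a sign $\tau_j$, uniformly and independently. Use the objective
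$$x_1^2+\sum_{j=1}^m\Big[\phi_{s^j\tau_j}\Big(\frac{x_{2j}-x_{2j-1}}U\Big)+\phi_{s^j}\Big(\frac{x_{2j}-x_{2j+1}}U\Big)\Big],$$
with a square on the remaining edge if there is one. Its unconstrained minimizer satisfies $x_{2j+1}=\rho(\tau_1+\dots+\tau_j)$ and $|x_{2j}-x_{2j-1}|\le U/3$. By Kolmogorov's inequality, it lies in $[-U,U]^n$ except with probability at most $0.015$.

At each query to the $j$th bracket, reveal further signs of $s^j\tau_j$ until the queried argument is outside the current interval or no signs remain. The revealed signs determine the answer. Each new sign excludes the argument with probability at least $1/2$, so a query reveals at most two signs in expectation.

After at most $m(K+1)/40$ queries, Markov's inequality shows that at least $m/2$ of the $\tau_j$ remain hidden with probability at least $0.9$. The hidden signs are still independent and uniform. Conditional on this event, the output is within $\epsilon$ of $\rho\sum_j\tau_j$ in coordinate $2m+1$ with probability at most
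$$(\epsilon/\rho+1)\sqrt{2/m}<0.14 .$$
The total success probability is less than $0.015+0.1+0.14<1/2$. ∎

These instances belong to the differentiable–strictly-convex class of [9]. The bound $O(n\log^2\frac U\epsilon)$ stated there for that class therefore cannot guarantee accuracy $\epsilon$ in all coordinates when $U/\epsilon\ge1000$ is fixed and $n$ grows.

## 7 Conclusion and future directions

Theorems 10 and 11 determine the worst-case randomized complexity of Tree-Denoise up to a factor $O(\log\log n)$. We do not know whether this factor can be removed for all trees, or whether the randomized bound can be attained deterministically. The factor arises from the lowest $O(\log\log n)$ ranks, where we use deterministic lattices. Our constants are large, and we make no claim about practical speed. Graphs with cycles and penalties on higher-order differences appear to need further ideas, since our comparison lemma follows errors along a single path.
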